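# Singularities in Shrinkage Priors: Can the Data Tell?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous shrinkage priors are commonly divided into those with and those without a singularity at zero. The Gambel family contains both kinds with the same tails. In this work, we ask which kind is selected when the choice is left to the posterior. For sparse normal means, with hyperpriors on the shape, the global scale and the noise variance, the answer is governed by the sizes of the signals. For instance, take Horseshoe tails, $n-s$ exact zeros and $s$ signals of size $r\sqrt{2\log(n/s)}$, with $n^{2/3}\ll s\le n^{1-c}$. The posterior probability of a singularity tends to one if $r>\sqrt3$, but to zero if $1<r<\sqrt3$. We derive the criterion for general signal distributions, the limiting posterior at and below the critical sparsity, and Bayes factors with explicit constants. When the coefficients are instead drawn from one of these priors, the singularity can be detected if and only if $s\gg n^{4/5}$. The results rest on a second-order expansion of the marginal density that is uniform in the shape parameter.

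## 1 Introduction

Many problems in statistics and signal processing reduce to recovering a sparse vector $\boldsymbol\theta\in\mathbb R^n$ from independent observations $y_i\sim\mathcal N(\theta_i,\sigma^2)$. A standard Bayesian solution gives the $\theta_i$ a heavy-tailed prior with a small global scale. The density is often taken to be unbounded at the origin, as for the Horseshoe (Carvalho et al., 2010), on the grounds that most coefficients are zero or nearly so. In larger families, a shape parameter switches the singularity on and off (see, e.g., Griffin and Brown, 2010; Armagan et al., 2011). This parameter is often learned from the data, and small values are associated with sparsity (Bai and Ghosh, 2019; Cadonna et al., 2020).

De Iorio et al. (2025) introduce the Gambel family, in which origin and tail behaviour can be varied separately, and argue that the singularity matters little once other features are matched. Their comparison raises a question of model choice. If singular and nonsingular priors with the same tails both receive prior probability, which do the data select, and how many observations does this take? One would expect a vector consisting mostly of exact zeros to select the singularity.

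Existing theory does not decide this. The usual conditions for optimal contraction cover both kinds of prior (van der Pas et al., 2016; Ghosh and Chakrabarti, 2017). Han (2026) ranks priors by higher-order risk through three tail characteristics, which coincide for all beta-prime mixtures with the same tail index. The learning of the global scale is studied by van der Pas et al. (2017) and, jointly with the variance, by Wakayama (2026), with the shape of the Horseshoe held fixed. Closest to our question, McCullagh and Polson (2018) show that sparse priors with the same exceedance measure, such as the Horseshoe and the Cauchy, give the same marginal distribution to first order. Any evidence about the singularity must therefore come from the remainder in their approximation.

We compute this remainder for Gambel priors. It consists of a shift in the noise variance and a correction to the Pareto tail. When the variance is unknown, only the tail correction is informative, so the posterior judges the singularity by comparing the detectable signals with a Pareto law. As a result, exactly sparse data can reject the singularity with posterior probability tending to one (Theorem 1). We also obtain the Bayes factors (Theorem 2) and the exact order of sparsity at which two such priors become distinguishable (Theorem 3). To the best of our knowledge, these questions have not been treated before.

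## 2 Preliminaries

Fix $0<q\le2$ and $a>0$ with tail index $\alpha:=aq<2$. This covers the Horseshoe and the values of $(q,a)$ listed in the simulation study of De Iorio et al. (2025). Put
$$
A=a+\frac1q,\qquad \chi=\Big\{\frac{\Gamma(3/q)}{\Gamma(1/q)}\Big\}^{q/2},\qquad k=\frac{q\,\Gamma(A)}{2\,\Gamma(1/q)\Gamma(a)},\qquad g(b)=\Big\{\frac{\Gamma(b)}{\Gamma(a+b)}\Big\}^{1/a}.
$$
For $b,\xi>0$, the unfolded Gambel density is
$$
f(x)=k\,g(b)^{-a}(\chi/\xi)^{1/q}\,\Psi\big(A,\,1+\tfrac1q-b,\,\chi|x|^q/\xi\big),
$$
where $\Psi$ is the Tricomi function. It is a scale mixture of Exponential Power densities, so it decreases in $|x|$. It is singular at zero if and only if $b\le1/q$ (De Iorio et al., 2025, Theorem 1 and Corollary 1). We follow the parametrisation of those two statements; their Proposition 4 has $a$ and $b$ in the opposite roles. The Horseshoe is the case $q=2$, $a=b=1/2$.

Let $G\sim\mathrm{Gamma}(A,1)$. The integral representation of $\Psi$ gives
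$$
f(x)=w\,|x|^{-\alpha-1}R_b(\eta|x|^{-q}),\qquad R_b(t)=\mathbb E\Big\{1+\frac{tG}{A(a+b)}\Big\}^{-(a+b)},\tag{1}
$$
where
$$
w=k\Big\{\frac{\xi}{\chi g(b)}\Big\}^a,\qquad \eta=\frac{A(a+b)\xi}{\chi}=A\Big(\frac wk\Big)^{1/a}(a+b)g(b).\tag{2}
$$
We call $w$ the *tail weight*. The function $R_b$ is also defined for $b=0$. It is convex and strictly decreasing. By Jensen's inequality and Taylor's formula,
$$
1-t\le e^{-t}\le R_b(t)\le\min(1,\,1-t+Ct^2),\tag{3}
$$
with $C$ independent of $b$.

The evidence about $b$ will be expressed through
$$
D(b)=\begin{cases}-(a+b)\,g(b),&q<2,\\[4pt] \dfrac{a(2b+a-1)}{1-a}\,g(b),&q=2.\end{cases}
$$
Throughout, $c$ and $C$ are positive constants that may change between occurrences, and $\langle y\rangle=1+|y|$. We write $\varphi_v$ for the $\mathcal N(0,v)$ density and $\varphi=\varphi_1$. All proofs are in the Supplement.

**Proposition 1.** *The function $(a+b)g(b)$ decreases strictly from $\infty$ to $1$. The function $D$ is strictly increasing, and $1+|D(b)|\asymp(a+b)g(b)$ on $(0,\infty)$. If $q=2$, then $b\,g(b)$ is strictly decreasing.*

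## 3 Gambel marginals in the sparse limit

Given $(b,\xi,\sigma^2)$, an observation has density $m=\varphi_{\sigma^2}*f$. The first-order approximation of McCullagh and Polson (2018), with noise variance $\mu$, is
$$
m^*=m^*_{w,\mu}=\varphi_\mu+wh_\mu,\qquad h_\mu(y)=\int_0^\infty\frac{\varphi_\mu(y+x)+\varphi_\mu(y-x)-2\varphi_\mu(y)}{x^{\alpha+1}}\,\mathrm dx .
$$
For small $w$ it is a probability density, and it does not involve $b$. To go one order further, define
$$
d=\int_{-1}^1x^2\{w|x|^{-\alpha-1}-f(x)\}\,\mathrm dx,\qquad \mu=\sigma^2-d,\qquad \beta=A\Big(\frac wk\Big)^{1/a}D(b).
$$

**Proposition 2.** *There is $w_0>0$ such that the following hold uniformly over $w\le w_0$, $\sigma^2\in[1/2,2]$ and all $b>0$, with $\rho=m-m^*_{w,\mu}$.*

1. *$0\le d\le C\min(w,\eta)$. If $q=2$, then $d=b\xi/(1-a)+O(w\eta)$.*
2. *$|\rho(y)|+|\rho'(y)|\le Cw\eta\,\langle y\rangle^{-\alpha-1-q}$.*
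3. *$\rho(y)=w|y|^{-\alpha-1-q}\{\beta+o(\eta)\}$ as $w\to0$, $|y|\to\infty$ and $\eta|y|^{-q}\to0$.*

Thus $b$ acts in two ways. It lowers the apparent noise variance by $d$, and it multiplies the tail by approximately $1+\beta|y|^{-q}$. At fixed $(w,\mu)$, a smaller $b$ puts less mass on moderately large observations, by Proposition 1.

## 4 Evidence for a singularity under exact sparsity

### 4.1 Posterior of the shape parameter

We place independent hyperpriors on $b$, on the global scale $\tau=\xi^{1/q}$ and on $\sigma^2$. The assumptions on their densities are

- **(P1)** $\pi_\tau$ is bounded and continuous on $[0,\infty)$, with $\pi_\tau(\tau)\ge c(1+\tau)^{-C}$. The density $\pi_\sigma$ of $\sigma^2$ is positive and continuous.
- **(P2)** $\pi_b$ is positive and continuous on $(0,\infty)$, with $\pi_b(b)\ge cb^C$ for $b\le1$.

For example, one may take $\tau$ half-Cauchy, $\sigma^2$ inverse Gamma and $b$ Gamma.

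The data are independent, $y_i\sim\mathcal N(\theta_i^*,1)$, for a deterministic vector $\boldsymbol\theta^*$. Given $s=s_n$, put $\epsilon=s/n$, $\zeta=\sqrt{2\log(n/s)}$ and $r_i=|\theta_i^*|/\zeta$. The assumptions on the signal are

- **(S1)** $n^c\le s\le n^{1-c}$.
- **(S2)** There is a set $S$ of $s$ *strong* entries. Their $r_i$ lie in a fixed compact subset of $(1,\infty)$, and the empirical distribution of these $r_i$ converges weakly to $H$.
- **(S3)** There are $O(s)$ *weak* entries, possibly none, with $0<r_i\le r_0<1$ and $s^{-1}\sum_{\rm weak}r_i^2\to W$. All other entries are zero.

Let $\bar R_b(z)=\int_1^\infty R_b(zr^{-q})\,\alpha r^{-\alpha-1}\mathrm dr$. We compare $H$ with the Pareto law of index $\alpha$ through
$$
T=\int r^{-q}H(\mathrm dr)-\frac a{a+1},\qquad \Lambda(z)=\int\log\frac{R_0(zr^{-q})}{\bar R_0(z)}\,H(\mathrm dr).
$$
Here $a/(a+1)$ is the Pareto mean of $r^{-q}$. By (3), $\Lambda(0)=0$ and $\Lambda'(0)=-T$. Finally, put
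$$
\lambda_n=s\,(s/n)^{1/a},\qquad K=A\{\alpha/(2k)\}^{1/a}.
$$

**Theorem 1.** *Assume (P1)–(P2) and (S1)–(S3). The following limits hold in probability.*

1. *If $\Lambda(z)>0$ for some $z>0$, then $\Pi(b>b_0\mid\mathbf y)\to0$ for every $b_0>0$. The posterior probability of a singularity tends to one.*
2. *If $T>0$, $\Lambda<0$ on $(0,\infty)$ and $\lambda_n\to\infty$, then $\Pi(b\le b_0\mid\mathbf y)\to0$ for every $b_0>0$. The posterior probability of a singularity tends to zero.*
3. *Let $T>0$, $\Lambda<0$ on $(0,\infty)$ and $\lambda_n\to\lambda<\infty$. If $\lambda=0$, assume also $\int g^{1/q}\pi_b<\infty$. Then the posterior of $b$ converges in total variation to the law with density proportional to*
$$
g(b)^{1/q}\exp\{K\lambda\,T D(b)\}\,\pi_b(b).
$$

The conditions on $H$ leave out only boundary cases, in which $\Lambda\le0$ and either $T=0$ or $\Lambda$ has a positive zero. They simplify when all strong signals lie on one side of a critical size.

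**Corollary 1.** *Under the assumptions of Theorem 1, let $r_*=(1+1/a)^{1/q}$ and $s\gg n^{1/(1+a)}$. The posterior probability of a singularity tends to zero if $H$ is supported in $(1,r_*)$, and to one if $H$ is supported in $(r_*,\infty)$.*

Two vectors with exactly the same zeros can therefore lead to opposite conclusions about the behaviour of the prior at zero.

### 4.2 Bayes factors

Fix $b_0\ne b_1$. Let $B_{10}$ be the Bayes factor of $b=b_1$ against $b=b_0$, with the same hyperpriors on $(\tau,\sigma^2)$ in both models.

**Theorem 2.** *Under (P1) and (S1)–(S3),*
$$
\log B_{10}=\frac1q\log\frac{g(b_1)}{g(b_0)}+K\lambda_nT\,\{D(b_1)-D(b_0)\}+o_P(1+\lambda_n).\tag{4}
$$
*If $\sigma^2=1$ is known, then (4) still holds for $q<2$, while for $q=2$*
$$
\log B_{10}=\frac12\log\frac{g(b_1)}{g(b_0)}+\frac{K\lambda_n\zeta^4}{4A(1-a)}\Big(\frac a{1-a}-W\Big)\{b_1g(b_1)-b_0g(b_0)\}+o_P(1+\lambda_n\zeta^4).\tag{5}
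$$

The first term is a Jacobian and does not depend on the data. In (5), the variance shift dominates the tail correction. It favours the smaller $b$ if $W<a/(1-a)$, and the larger $b$ if $W>a/(1-a)$.

**Example 1.** Take $q=2$ and $a=1/2$, so that $K=\pi^2/4$ and $r_*=\sqrt3$. Compare the Horseshoe ($b_0=1/2$) with the nonsingular Strawderman–Berger prior ($b_1=1$). If the variance is unknown and all strong signals have size $r\zeta$, then
$$
\log B_{10}=\log\frac2\pi+\frac{\pi(12-\pi^2)}8\Big(\frac1{r^2}-\frac13\Big)\frac{s^3}{n^2}+o_P\Big(1+\frac{s^3}{n^2}\Big).
$$

## 5 Detectability

Suppose now that the coefficients are drawn from a Gambel prior, so that the $y_i$ are i.i.d. with density $m$. Put
$$
w_n=\tfrac\alpha2\,\epsilon\,\zeta^\alpha .
$$
For fixed $b$ and $w=w_n$, the expected number of $|\theta_i|$ exceeding $\zeta$ is asymptotic to $s$. For $j=0,1$, consider the composite hypothesis
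$$
\mathcal H_j:\quad b=b_j,\qquad w_n/2\le w\le2w_n,\qquad 1/2\le\sigma^2\le2 .
$$
Let $\mathcal R_n$ be the infimum, over all tests, of the sum of the two worst-case error probabilities.

**Theorem 3.** *Assume (S1), fix $b_0\neq b_1$ and let $\omega_n=s(s/n)^{2/a}$. Then $\mathcal R_n\to0$ if and only if $\omega_n\to\infty$, and $\mathcal R_n\to1$ if $\omega_n\to0$. If $q=2$ and $\sigma^2=1$ is known, the same holds with $\omega_n=n\zeta^4(s/n)^{2/a}$.*

**Table 1.** Critical orders of $s$.

| Question | General case | Horseshoe tails |
|---|---|---|
| Bayes factor, variance unknown | $n^{1/(1+a)}$ | $n^{2/3}$ |
| Bayes factor, variance known, $q=2$ | $\{n/(\log n)^{2a}\}^{1/(1+a)}$ | $(n/\log n)^{2/3}$ |
| Detection, variance unknown | $n^{2/(2+a)}$ | $n^{4/5}$ |
| Detection, variance known, $q=2$ | $n^{1-a/2}/(\log n)^a$ | $n^{3/4}/\sqrt{\log n}$ |

**Remark 1.** The exponent $2/(2+a)=2q/(2q+\alpha)$ is familiar from extreme value theory. It marks the number of exceedances at which a correction of order $x^{-q}$ to a Pareto tail becomes visible (Hall and Welsh, 1984).

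**Remark 2.** For Horseshoe tails and $n^{2/3}\ll s\ll n^{4/5}$, no test separates $\mathcal H_0$ from $\mathcal H_1$. Yet the Bayes factor (4) is decisive on exactly sparse data with $T\ne0$. Such data are atypical under both priors, and their evidence grows linearly, rather than quadratically, in the small difference between the two marginals.

## 6 Conclusion

For Gambel priors with a given tail index, the posterior probability of a singularity should not be read as evidence about zero coefficients. With unknown variance, it reflects how the detectable signals compare with a Pareto law, and it can vanish when almost all coefficients are exactly zero. Theorem 3 also gives a precise form to the claim that the singularity matters little: below an explicit sparsity level, suitably matched priors with and without it generate indistinguishable data.

The results are asymptotic, and their relative errors may decay only logarithmically. They concern normal means with fixed $q\le2$ and $aq<2$. Correlated designs, lighter tails and a learned tail index remain open.

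# Supplement

## S.1 Proof of Proposition 1

Let $\psi$ be the digamma function and $\Delta=\{\psi(a+b)-\psi(b)\}/a=-g'(b)/g(b)$. Since $\psi'(x)>1/x$, we have $\Delta>1/(a+b)$, so $(a+b)g(b)$ is strictly decreasing. Its limits follow from $g(b)\to\infty$ at zero and $g(b)\sim1/b$ at infinity. This settles the case $q<2$.

If $q=2$, then $a<1$. Strict concavity of $\psi$ gives $\Delta>\psi(b+1)-\psi(b)=1/b$, so $bg(b)$ is strictly decreasing. With $b_*=(1-a)/2$, the derivative of $(b-b_*)g(b)$ is $g(b)\{1-(b-b_*)\Delta\}$. This is clearly positive for $b\le b_*$. It is also positive for $b>b_*$, because
$$
\Delta=\int_0^\infty e^{-(b-b_*)t}\frac{\sinh(at/2)}{a\sinh(t/2)}\,\mathrm dt<\frac1{b-b_*}.
$$
Finally, $D(b)\sim-ag(b)$ at zero and $D$ has a finite limit at infinity, which gives the stated comparison. These monotonicity properties are forms of classical Gamma ratio inequalities (Wendel, 1948; Kershaw, 1983). ∎

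## S.2 Proof of Proposition 2

Split the kernel defining $h_\mu$ with a smooth cutoff. Then $h_\mu$ is a Schwartz function plus the convolution of $\varphi_\mu$ with a smooth function equal to $|x|^{-\alpha-1}$ for large $|x|$. Hence, uniformly in $\mu\in[1/4,4]$, each derivative $h_\mu^{(j)}$ is bounded and
$$
h_\mu^{(j)}(y)\sim\frac{\mathrm d^j}{\mathrm dy^j}|y|^{-\alpha-1}\quad(|y|\to\infty),\qquad m^*\asymp\varphi_\mu+w\langle y\rangle^{-\alpha-1}\quad(w\le w_0).\tag{S.1}
$$
The Fourier transform of $m^*$ is
$$
\widehat m^*(t)=e^{-\mu t^2/2}(1-c_\alpha w|t|^\alpha),\qquad c_\alpha=2\int_0^\infty\frac{1-\cos x}{x^{\alpha+1}}\,\mathrm dx.\tag{S.2}
$$
In particular, $\int m^*=1$.

Put $\nu(x)=w|x|^{-\alpha-1}-f(x)$. By (1) and (3),
$$
0\le\nu(x)\le w|x|^{-\alpha-1}\min(1,\eta|x|^{-q}).\tag{S.3}
$$
Thus $d\le Cw$, which also gives $d\le C\eta$ when $\eta\ge1$. When $\eta<1$, split the integral at $\eta^{1/q}$ and use $q\le2$ to get $d\le Cw\eta^{1-a}$. This is at most $C\eta$, since $w\le C\eta^a$ by (2) and Proposition 1.

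For $q=2$, the density $f$ is a centred normal mixture whose variance has density $\xi^at^{-a-1}(1+\xi/t)^{-a-b}/\mathrm B(a,b)$. Omitting the factor $(1+\xi/t)^{-a-b}$ from the mixture produces $w|x|^{-\alpha-1}$. A substitution and an integration by parts then give
$$
\int x^2\nu(x)\,\mathrm dx=\frac\xi{\mathrm B(a,b)}\int_0^\infty t^{a-2}\{1-(1+t)^{-a-b}\}\,\mathrm dt=\frac{b\xi}{1-a}.
$$
The range $|x|>1$ contributes $O(w\eta)$. This proves part 1.

Write $v=\sigma^2$. Then
$$
m(y)=\varphi_v(y)+wh_v(y)-\int_0^\infty\{\varphi_v(y+x)+\varphi_v(y-x)-2\varphi_v(y)\}\,\nu(x)\,\mathrm dx .
$$
We use three approximations. In each, the error and its $y$-derivative are $O(w\eta e^{-|y|})$.

- The integral over $(0,1)$ is $\frac d2\varphi_v''$. This follows from Taylor's formula, since $\alpha+q<4$ gives $\int_0^1x^4\nu\le Cw\eta$.
- The function $\varphi_v-\frac d2\varphi_v''$ is $\varphi_\mu$, by the heat equation and $d^2\le Cw\eta$.
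- The integral over $(1,\infty)$ is $\varphi_v*(\nu\mathbf 1_{|x|>1})$, since $\int_1^\infty\nu\le Cw\eta$.

As $h_\mu$ also solves the heat equation, we obtain, up to such an error,
$$
\rho=-\varphi_v*(\nu\mathbf 1_{|x|>1})+\frac w2\int_\mu^vh_t''\,\mathrm dt .
$$
Part 2 follows from (S.1), (S.3) and $d\le C\eta$.

In the limit of part 3, the first term is asymptotic to $-w\eta|y|^{-\alpha-1-q}$, by (3). The second is asymptotic to $\frac12(\alpha+1)(\alpha+2)\,wd\,|y|^{-\alpha-3}$. If $q<2$, the second term is negligible and $\beta=-\eta$. If $q=2$, then $\eta=(2a+1)(a+b)\xi$. By part 1, the total coefficient of $w|y|^{-\alpha-3}$ is then
$$
(2a+1)\xi\Big\{\frac{(a+1)b}{1-a}-(a+b)\Big\}+o(\eta)=\beta+o(\eta).\qquad\blacksquare
$$

## S.3 Two lemmas

Write $L=\prod_im(y_i)$, $L^*(w,\mu)=\prod_im^*_{w,\mu}(y_i)$ and $z=\eta\zeta^{-q}$. Define the parameter sets
$$
\mathcal U_n(\delta)=\{|w/w_n-1|\le\delta,\ \ |\mu-1|\le\epsilon^{1/3},\ \ z\le\delta\}.
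$$

Call a nonzero entry *regular* if $|y_i-\theta_i^*|\le\sqrt\zeta$. Let $E_1$ be the event that at most $se^{-\zeta/4}$ nonzero entries are irregular, and that $n^{-2}\le|y_i|\le C\zeta$ for every nonzero entry. Markov's inequality and a union bound give $\mathbb P(E_1)\to1$. Note that $se^{-\zeta/4}=o(s/\log n)$.

Let $n_0\sim n$ be the number of zero entries, and let $N(t)$ count those with $|y_i|>t$. If $V$ is even and $|V'|\le\Omega$ on $(0,\infty)$, then
$$
\Big|\sum_{\theta_i^*=0}V(y_i)-n_0\int V\varphi\Big|\le\int_0^\infty\Omega\,|N-\mathbb EN|=O_P\Big(\int_0^\infty\Omega\sqrt{n\varphi}\Big).\tag{S.4}
$$
The last step uses $\operatorname{Var}N(t)\le Cn\varphi(t)$. For deterministic $\Omega$, the bound holds simultaneously for all such $V$.

**Lemma S.1.** *Assume (S1)–(S3) and let $\delta_n\to0$. Uniformly on $\mathcal U_n(\delta_n)$,*
$$
\log\frac L{L^*(w,\mu)}=K\lambda_n\big\{TD(b)+o_P(1)\,(1+|D(b)|)\big\}.
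$$

*Proof.* Fix a small $\delta>0$. Divide the line into the inner region $|y|\le(1-\delta)\zeta$, the outer region $|y|\ge(1+\delta)\zeta$ and the middle region between them. Put $\ell=\rho/m^*$. Since $\varphi(\zeta)\asymp\epsilon$, Proposition 2 and (S.1) give the following.

- On the inner region, $\varphi/m^*=1+O(n^{-c})$ and $\ell=O(zn^{-c})$.
- On the middle region, $\varphi/m^*\le C$ and $|\ell|\le Cz$, with $C$ independent of $\delta$.
- On the outer region, $\varphi/m^*=O(n^{-c})$ and $\ell=\beta|y|^{-q}+o(z)$.

As $|\beta|\le C\eta$, we have $\sup|\ell|=O(z)=o(1)$. For small $\delta$, regular strong observations lie in the outer region and regular weak ones in the inner region. On $E_1$, the nonzero entries therefore contribute
$$
s\beta\zeta^{-q}\int r^{-q}H(\mathrm dr)+o(sz)
$$
to $\log(L/L^*)=\sum_i\log\{1+\ell(y_i)\}$.

For the zero entries, use $\int\rho=0$ to write $\int\varphi\ell=\int\rho\,(\varphi/m^*-1)$. The inner region contributes $o(\epsilon z)$ and the middle region $O(\delta\epsilon z)$. The outer region contributes
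$$
-\frac{2w\beta}{\alpha+q}\{(1+\delta)\zeta\}^{-\alpha-q}+o(\epsilon z).
$$
The same bounds show that
$$
\int\varphi\ell^2\le C\int\rho^2/m^*=C\int|\rho\ell|\le C\epsilon z^2.\tag{S.5}
$$
Since $\delta$ is arbitrary,
$$
n_0\int\varphi\log(1+\ell)=-s\beta\zeta^{-q}\frac a{a+1}+o(sz).
$$

It remains to control the fluctuations. From $|m^{*\prime}|\le C\langle y\rangle m^*$ and Proposition 2,
$$
|\ell'(y)|\le C\eta\,\langle y\rangle\min\{1,w_n/\varphi(y)\}.
$$
Here we used that $\varphi_\mu\asymp\varphi$ for $|y|\le2\zeta$, and that $w_n>\varphi$ beyond this range. Apply (S.4) to $V=\eta^{-1}\log(1+\ell)$. The fluctuation is $\eta\,O_P(\zeta^2\sqrt{nw_n})$, which is $o_P(sz)$ uniformly, by (S1).

Altogether, $\log(L/L^*)=s\beta\zeta^{-q}T+o_P(sz)$. By (2), $s\beta\zeta^{-q}=\{1+o(1)\}K\lambda_nD(b)$ and $sz\sim K\lambda_n(a+b)g(b)$. Proposition 1 completes the proof. ∎

**Lemma S.2.** *Assume (P1) and (S1)–(S3). The variance may instead be fixed at $\sigma^2=1$.*

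1. *Let $b$ have any proper prior. Suppose that its support is bounded away from zero, or that $\Lambda<0$ on $(0,\infty)$. Then $\Pi\{\mathcal U_n(\delta_n)\mid\mathbf y\}\to1$ in probability for some $\delta_n\to0$.*
2. *If (P2) holds and $\Lambda(z_0)>0$ for some $z_0>0$, then $\Pi(b>b_0\mid\mathbf y)\to0$ in probability for every $b_0>0$.*

*Proof.* As in Schwartz (1965), we bound the denominator and numerator of the posterior separately. Here the two bounds must agree to order $s$ in the exponent. Put
$$
L_0=\prod_{i\notin S}\varphi(y_i)\prod_{i\in S}w_n|\theta_i^*|^{-\alpha-1},\qquad u=\frac{\mathbb P_f(|\theta|>\zeta)}\epsilon=\frac w{w_n}\bar R_b(z),\qquad Q_i=\frac{R_b(zr_i^{-q})}{\bar R_b(z)}.
$$
Monotonicity of $R_b$ gives $Q_i\le r_i^\alpha\le C$ for $i\in S$.

*Step 1: bounds valid for all $b$ and $\xi$.* On $(0,\infty)$, $f$ decreases and $x^{\alpha+1}f(x)$ increases. Hence $t^\alpha\mathbb P_f(|\theta|>t)$ increases, and
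$$
\mathbb P_f(|\theta|>t)\le\epsilon u(\zeta/t)^\alpha\quad(t\le\zeta),\qquad \mathbb E_f\min(\theta^2,1)\le C\epsilon u\zeta^\alpha.\tag{S.6}
$$
For $\sigma^2\in[1/2,2]$, symmetry of $f$ then yields
$$
\|m-\varphi_{\sigma^2}\|_\infty+\|m-\varphi_{\sigma^2}\|_1\le C\epsilon u\zeta^\alpha,\qquad \frac m{\varphi_{\sigma^2}}\ge\mathbb E_fe^{-\theta^2/(2\sigma^2)}\ge1-C\epsilon u\zeta^\alpha.\tag{S.7}
$$
If $\sigma^2\to1$, we also have, uniformly over regular strong entries,
$$
\frac{m(y_i)}{w_n|\theta_i^*|^{-\alpha-1}}=\{1+o(1)\}uQ_i+O(n^{-c}),\qquad \mathbb P_m(|y|>\zeta)\ge\{1-o(1)\}\epsilon u.\tag{S.8}
$$
For the first relation, split the convolution at $|x|=\delta\zeta$ with $\delta$ small. The part $|x|\le\delta\zeta$ is $O(\epsilon n^{-c})$. On the rest, $f(x)/f(\theta_i^*)$ lies between $1$ and $|\theta_i^*/x|^{\alpha+1}$. This ratio is therefore bounded, and it tends to one for $|x-\theta_i^*|\le2\sqrt\zeta$. The second relation follows by restricting to $|\theta|>\zeta+\sqrt\zeta$.

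*Step 2: the denominator.* Take any deterministic parameter sequence with $u\to1$, $|\sigma^2-1|\le1/n$ and $z\to z_0\in[0,\infty)$. If $z_0>0$, suppose also that $b\to0$. We claim that
$$
s^{-1}\log(L/L_0)\ge\Lambda(z_0)-1-o_P(1).\tag{S.9}
$$
By (S.8), the regular strong entries contribute $s\Lambda(z_0)+o(s)$. By (S.7), each irregular strong entry contributes at least $-C\log n$, for a total of at least $-o(s)$.

Put $t=(1-\delta)\zeta$. The weak entries and the zero entries with $|y_i|>t$ number $O_P(n^{1-c})$. On the event $\max_i|y_i|\le C\zeta$, each contributes at least $-C\epsilon\zeta^\alpha$, by (S.7). Their total is at least $-o_P(s)$.

For the remaining entries, let $X=(m/\varphi-1)\mathbf 1_{|y|\le t}$. By (S.7), $|X|=O(n^{-c})$ and $\int X^2\varphi=o(\epsilon)$. For standard normal $Z$ and $|x|\le(1-2\delta)\zeta$,
$$
\mathbb P(|x+\sigma Z|>t)-\mathbb P(|\sigma Z|>t)\le n^{-c}\min(x^2,1).
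$$
For larger $|x|$, bound the left side by one. Integrating against $f$, and using (S.6) and $\|\varphi_{\sigma^2}-\varphi\|_1=O(1/n)$, gives
$$
\int X\varphi\ge-\epsilon u(1-2\delta)^{-\alpha}-o(\epsilon).
$$
Now $\log(1+X)\ge X-X^2$ and Chebyshev's inequality prove (S.9), since $\delta$ is arbitrary.

Parameters of this kind fill a set of prior mass at least $n^{-C}$. For $z_0=0$, let $b$ range over a compact set of positive mass and choose $\tau$ so that $w=w_n$. For $z_0>0$, under (P2), solve (2) for $z=z_0$ and $w=w_n/\bar R_0(z_0)$, which gives $b\asymp\epsilon$ and $\tau\asymp\zeta$. Then perturb the free parameters by factors in $[1,1+1/n]$.

Since (S.9) holds along every sequence in this set, its error probability tends to zero uniformly. By Fubini's theorem and Markov's inequality, it holds on at least half of the set's prior mass, with probability tending to one. Therefore
$$
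s^{-1}\log\int(L/L_0)\,\mathrm d\Pi\ge\Lambda(z_0)-1-o_P(1).\tag{S.10}
$$

*Step 3: the numerator.* Let $E_0$ be the event that $N(\zeta)\le s/\sqrt\zeta$ and that the empirical distribution function of the observations at zero entries is uniformly within $\sqrt\epsilon$ of $\Phi$. We use the Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\|F_{n_0}-F\|_\infty>x)\le2e^{-2n_0x^2}$ (Massart, 1990). Together with $\mathbb EN(\zeta)\le s/\zeta$, it gives $\mathbb P(E_0)\to1$.

Condition on the observations at nonzero entries, assumed to lie in $E_1$. The conditional expectation of $\mathbf 1_{E_0}L/L_0$ is
$$
M=\mathbb P_m(E_0)\prod_{i\in S}\frac{m(y_i)}{w_n|\theta_i^*|^{-\alpha-1}}\prod_{\rm weak}\frac{m(y_i)}{\varphi(y_i)},
$$
where, under $\mathbb P_m$, the $n_0$ remaining observations are i.i.d. from $m$. Markov's inequality applied to $\exp\{-\zeta^{1/4}N(\zeta)\}$ gives
$$
\mathbb P_m(E_0)\le\exp\big[-\{1-o(1)\}\,n\,\mathbb P_m(|y|>\zeta)+o(s)\big].\tag{S.11}
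$$

Consider any sequence of parameters and conditioning values with $\liminf s^{-1}\log M\ge-1$. Since $m$ is symmetric and unimodal, $m(y)\le1/(2|y|)$. Every factor in the two products is thus at most $n^C$, so $\mathbb P_m(E_0)\ge e^{-Cs\log n}$.

Now (S.11) and $\mathbb P_m(|y|>\zeta)\ge\epsilon u/2$ give $u=O(\log n)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|F_m-\Phi\|_\infty=O(\zeta\sqrt\epsilon)$, where $F_m$ is the distribution function of $m$. By (S.6), $\theta\to0$ in probability under $f$, so $\sigma^2\to1$. Then (S.7) gives
$$
|\sigma^2-1|=O(\zeta\sqrt\epsilon).\tag{S.12}
$$

By (S.7) and (S.12), each regular weak factor is $1+O(n^{-c})$. The irregular factors multiply to at most $e^{o(s)}$. Using (S.8) and (S.11), we obtain
$$
s^{-1}\log M\le s^{-1}\sum_{i\in S}\log(uQ_i+n^{-c})-\{1-o(1)\}u+o(1).
$$
As $Q_i\le C$, this confines $u$ to a compact subset of $(0,\infty)$. Pass to a subsequence on which $u\to u_\infty$, $z\to z_\infty\in[0,\infty]$ and $b$ converges in $[0,\infty]$.

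If $b$ is bounded away from zero, then $w\ge c\eta^a$. Integrating (1) over $|x|>\max(\zeta,\eta^{1/q})$ gives $\epsilon u\ge c\min(z^a,1)$, so $z_\infty=0$. Thus $z_\infty>0$ forces $b\to0$.

If $z_\infty=\infty$, dominated convergence gives $z^{a+b}R_b(zr^{-q})\to(Aa)^a\,\mathbb E(G^{-a})\,r^\alpha$, which is finite since $a<A$. By Fatou's lemma, $z^{a+b}\bar R_b(z)\to\infty$. Hence $\max_{i\in S}Q_i\to0$ and $s^{-1}\log M\to-\infty$, a contradiction.

Therefore $z_\infty<\infty$. Using (3) if $z_\infty=0$, and continuity of $R_b$ in $b$ otherwise, we conclude that along the subsequence
$$
-1\le\limsup s^{-1}\log M\le\log u_\infty-u_\infty+\Lambda(z_\infty).\tag{S.13}
$$

*Step 4: conclusion.* Under either hypothesis of part 1, (S.13) forces $z_\infty=0$ and $u_\infty=1$, hence $w/w_n\to1$. By (S.12) and $d\le Cw$, the subsequence eventually lies in $\mathcal U_n(\delta)$ for each fixed $\delta$. It follows that, for some $\gamma>0$ and all large $n$, we have $M\le e^{-(1+\gamma)s}$ on the support of the prior outside $\mathcal U_n(\delta)$. Integrate over the prior, apply Markov's inequality, and compare with (S.10) at $z_0=0$. Letting $\delta$ decrease slowly proves part 1.

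For part 2, the restriction $b>b_0$ forces $z_\infty=0$. So (S.13) gives $M\le e^{-s+o(s)}$ uniformly on this set. Compare with (S.10) at a point where $\Lambda(z_0)>0$. ∎

## S.4 Proof of Theorem 1

Part 1 is the second part of Lemma S.2. For the other parts, that lemma allows us to restrict the posterior to $\mathcal U_n(\delta_n)$, and we may take $\delta_n\ge1/\log n$.

For fixed $b$, change variables from $(\tau,\sigma^2)$ to $(w,\mu)$. We have $\tau=\{\chi g(b)\}^{1/q}(w/k)^{1/\alpha}$, and $d$ does not depend on $\sigma^2$. The Jacobian is therefore $g(b)^{1/q}J(w)$, with $J$ independent of $b$. Put
$$
Z_n=\pi_\tau(0)\pi_\sigma(1)\int_{|w/w_n-1|\le\delta_n}\int_{|\mu-1|\le\epsilon^{1/3}}L^*(w,\mu)J(w)\,\mathrm d\mu\,\mathrm dw .
$$
Let $p_n(b)$ be the integral of $L\pi_\tau\pi_\sigma$ over the section of $\mathcal U_n(\delta_n)$ at $b$.

For $b$ in a compact subset of $(0,\infty)$, we have $z\asymp\epsilon^{1/a}$, so the constraint $z\le\delta_n$ is automatic. Also $\tau\to0$ and $\sigma^2\to1$ uniformly. Lemma S.1 then gives, uniformly on such sets,
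$$
p_n(b)=Z_n\,g(b)^{1/q}\exp\{K\lambda_nTD(b)+o_P(1+\lambda_n)\}.\tag{S.14}
$$
Since $\pi_\tau$ is bounded, it also gives, uniformly over all $b>0$,
$$
p_n(b)\le CZ_n\,g(b)^{1/q}\exp\big[K\lambda_n\{TD(b)+o_P(1)(1+|D(b)|)\}\big].\tag{S.15}
$$

Let $\lambda_n\to\infty$. With probability tending to one, the expression in braces in (S.15) is, for all $b\le b_0$, at most
$$
TD(b_0)-\tfrac T2\{D(b_0)-D(b)\}+o_P(1).
$$
Because $g\le C(1+|D|)$, the middle term absorbs the factor $g^{1/q}$. Thus
$$
\int_0^{b_0}p_n\pi_b\le Z_ne^{K\lambda_n\{TD(b_0)+o_P(1)\}},\qquad \int_{2b_0}^{3b_0}p_n\pi_b\ge Z_ne^{K\lambda_n\{TD(2b_0)-o_P(1)\}},
$$
where the second bound comes from (S.14). Since $T>0$ and $D$ is strictly increasing, part 2 follows.

Let $\lambda_n\to\lambda<\infty$. By (S.14), $p_n/Z_n\to g^{1/q}e^{K\lambda TD}$ locally uniformly, in probability. The function $D$ is bounded above. So, with probability tending to one, (S.15) bounds $p_n/Z_n$ by a constant if $\lambda>0$, and by $Cg^{1/q}$ if $\lambda=0$. Convergence therefore holds in $L^1(\pi_b)$, which proves part 3. ∎

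## S.5 Proof of Corollary 1

Note that $r_*^{-q}=a/(a+1)$ and that $\lambda_n\to\infty$. If $H$ is supported above $r_*$, then $\Lambda'(0)=-T>0$, and part 1 of Theorem 1 applies.

If $H$ is supported below $r_*$, then $T>0$. Since $R_0$ is convex and strictly decreasing, Jensen's inequality gives
$$
\bar R_0(z)\ge R_0(zr_*^{-q})>R_0(zr^{-q})\qquad(z>0,\ r<r_*).
$$
Hence $\Lambda<0$ on $(0,\infty)$, and part 2 applies. ∎

## S.6 Proof of Theorem 2

Apply Lemma S.2 with a point mass at $b_0$ and then at $b_1$, using a common $\delta_n$. The two marginal likelihoods are $p_n(b_j)\{1+o_P(1)\}$, so (S.14) gives (4).

If $\sigma^2=1$, then $\mu=1-d$, and we must also compare $L^*(w,1-d)$ with $L^*(w,1)$. This requires the leading term of the variance score. For the Horseshoe, its order also appears in Wakayama (2026).

Let $U=m^{*\prime\prime}/m^*=2\,\partial_\mu\log m^*$, with $w\sim w_n$ and $\mu\in[1-d,1]$. By (S.1), $|U|\le C\min(\langle y\rangle^2,\zeta^2)$ and $|U'|\le C\langle y\rangle^3$. In the notation of Lemma S.1, $U=y^2-1+O(n^{-c})$ on the inner region and $U=o(1)$ on the outer region. The nonzero entries therefore contribute $s\zeta^2\{W+o_P(1)\}$ to $\sum_iU(y_i)$.

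Since $\int m^*U=0$,
$$
\int\varphi U=\int(\varphi-\varphi_\mu)U-w\int h_\mu U .
$$
The first term is $O(d)=o(\epsilon\zeta^2)$. In $w\int h_\mu U$, the inner region gives $\{2+o(1)\}\,w\{(1-\delta)\zeta\}^{2-\alpha}/(2-\alpha)$. The middle region gives $O(\delta\epsilon\zeta^2)$ and the outer region $o(\epsilon)$. Letting $\delta\to0$ and using (S.4), we obtain, uniformly in these $w$ and $\mu$,
$$
\partial_\mu\log L^*(w,\mu)=\frac{s\zeta^2}2\Big\{W-\frac\alpha{2-\alpha}+o_P(1)\Big\}+O_P(\sqrt n).
$$
Hence
$$
\log\frac{L^*(w,1-d)}{L^*(w,1)}=\frac{ds\zeta^2}2\Big\{\frac\alpha{2-\alpha}-W+o_P(1)\Big\}+O_P(d\sqrt n).\tag{S.16}
$$

For fixed $b$, we have $\tau\le n^{-c}$ and $\lambda_n\asymp s(\tau/\zeta)^q\asymp n(\tau/\zeta)^{\alpha+q}$. By (S.3), $d\le C(\tau^2+\tau^{\alpha+q})\log(1/\tau)$. As $\alpha+q<4$, this gives $nd^2=o(\lambda_n)$, so the last term of (S.16) is $o_P(1+\lambda_n)$.

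If $q<2$, then also $ds\zeta^2=o(\lambda_n)$. If $q=2$, then (2) and Proposition 2 give
$$
d\sim\frac{b\,g(b)}{2(1-a)}\Big(\frac wk\Big)^{1/a},\qquad \frac{ds\zeta^2}2\sim\frac{K\lambda_n\zeta^4\,b\,g(b)}{4A(1-a)}.\tag{S.17}
$$
Combine (S.16) with Lemma S.1 and integrate over $w$ as in (S.14). This proves both statements for known variance. ∎

## S.7 Proof of Theorem 3

Under either hypothesis, $z\asymp\epsilon^{1/a}$.

*Lower bounds.* Under $\mathcal H_j$, choose $w=w_n$ and $\sigma^2=1+d$, so that $\mu=1$. By (S.5), both marginal densities are within squared Hellinger distance $C\epsilon z^2$ of $m^*_{w_n,1}$. The Hellinger affinity of the two product laws is therefore at least $(1-C\omega_n/n)^n$. It tends to one if $\omega_n\to0$, and it stays away from zero along any subsequence on which $\omega_n$ is bounded. The same then holds for $\mathcal R_n$.

If $q=2$ and $\sigma^2=1$, then $\mu=1-d$ with $d\asymp\zeta^2\epsilon^{1/a}$. By (S.1), $\int(m^{*\prime\prime})^2/m^*\le C$, so the Fisher information for $\mu$ is bounded. The squared Hellinger distance between the marginals is thus $O(\epsilon z^2+d^2)=O(\omega_n/n)$, and the same argument applies.

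*Upper bounds.* We construct an estimator of $b$ that is consistent uniformly over both hypotheses. We first estimate $\mu$ from the empirical characteristic function, an idea used for the null variance by Jin and Cai (2007). By (S.2),
$$
\frac{\widehat m^*(2)}{\widehat m^*(1)^4}=\frac{1-2^\alpha c_\alpha w}{(1-c_\alpha w)^4},
$$
whose derivative at $w=0$ is $(4-2^\alpha)c_\alpha>0$. For small $w_0$, the map $(w,\mu)\mapsto(\widehat m^*(1),\widehat m^*(2))$ therefore has a Lipschitz inverse on $[0,w_0]\times[1/4,4]$. Fit it by least squares to the sample means of $\cos y_i$ and $\cos2y_i$. Since $\|\rho\|_1\le Cw\eta$, the fitted value satisfies
$$
\widehat\mu-\mu=O_P(n^{-1/2}+w\eta).\tag{S.18}
$$

Next, let $t=C_1\zeta$, with $C_1$ so large that $\int_t^\infty\varphi_4=o(\epsilon z)$. For $j=1,2$, let $N_j=\#\{i:|y_i|>jt\}$. Then $N_1=\{1+o_P(1)\}\,2nw/(\alpha t^\alpha)$, which is of order $s$. So $N_1$ estimates $w$ with vanishing relative error.

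Given $N_1$, the count $N_2$ is binomial. By Proposition 2, its success probability is
$$
p(\mu)-\frac a{a+1}\,2^{-\alpha}(1-2^{-q})\,\beta t^{-q}+o(z),\qquad p(\mu)=\frac{\int_{2t}^\infty h_\mu}{\int_t^\infty h_\mu}.
$$
The heat equation and (S.1) give $p'(\mu)=O(t^{-2})$.

If $sz^2\to\infty$, the binomial error $O_P(s^{-1/2})$ and the error (S.18) are both $o_P(z)$. Thus $N_2/N_1-p(\widehat\mu)$ determines $\beta t^{-q}$ up to $o_P(z)$. Together with the estimate of $w$, this gives a consistent estimator of $D(b)$, and $D$ is strictly increasing.

If $q=2$, $\sigma^2=1$ and $nd^2\to\infty$, then (S.18) gives $1-\widehat\mu=d\{1+o_P(1)\}$. By the first relation in (S.17), this and the estimate of $w$ give a consistent estimator of $bg(b)$, which is strictly decreasing. In both cases $\mathcal R_n\to0$. ∎
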